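# The Duality States of a Given Closed Convex Set

Claude

*Autonomous unpublished manuscript*

*Abstract.* Ben-Israel, Charnes and Kortanek showed that a linear program over a closed convex set in $\mathbb R^n$ and its dual are always in one of eleven states. We fix the set, let the linear data vary, and count a finite duality gap as a separate state. Exactly thirteen collections of states then arise, five of them for cones. A local test decides whether a cone has all eleven original states, and in dimension at least four every proper cone with uncountably many faces has them all.

## Introduction

Let $K\subset\mathbb R^n$ be closed and convex, with $0\in K$, and put $K_{-1}^*=\{s:(s,x)\ge-1\text{ for all }x\in K\}$. Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, consider

$$\text{(I)}\qquad \sup\,(c,x)\quad\text{s.t.}\quad Ax=b,\quad x\in K,$$

$$\text{(II)}\qquad \inf\,\{(b,y)+\eta\}\quad\text{s.t.}\quad A^Ty-c\in\eta K_{-1}^*,\quad \eta\ge0 .$$

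Extending their work on cones [1], Ben-Israel, Charnes and Kortanek proved that 11 of the 49 conceivable duality states of this pair are possible [2, Theorem 3]. In that theorem $K$ varies along with the data. For a given $K$, they excluded further states when $K$ is bounded or polyhedral.

Here we find all the collections of states that a single $K$ can have (Theorem 3). Nine of the eleven states either always occur or are decided by boundedness, asymptotes and the barrier cone of $K$. The other two, and the presence of a finite gap, are independent of one another. For cones we decide all eleven (Theorem 4). The hardest is state 11, in which both problems are inconsistent but asymptotically consistent. For a closed convex cone we prove the following (Theorems 1 and 2).

* State 11 is decided by a test on the cones of feasible directions.
* If it occurs for a proper cone in $\mathbb R^n$, it occurs with every number $m$ of independent constraints, $2\le m\le n-2$.
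* It occurs if the cone admits a finite duality gap.
* It occurs if the cone has uncountably many faces and has dimension at least four modulo its lineality space. Yet in each dimension $n\ge4$ some nonpolyhedral proper cone lacks it.

Semialgebraic cones, and sums of a compact convex set and a cone, are treated in Section 4.

The scheme of [1] was developed in [6, 7], and a later account of conic duality is [10]. The closest work on a fixed cone is that of Shapiro and Nemirovski [15]. They showed that only for polyhedral cones does consistency of one problem always force equal values, and they began the study of cones without finite gaps, continued in [16, 9]. On the geometric side, Mirkil [12] and Klee [4, 5] related closed projections to polyhedrality and asymptotes. Pataki [13] and Liu and Pataki [8] gave criteria for one linear image of a cone to be closed, and tangent directions that are not feasible play a central part in [13]. State 11 requires two images, one of the cone and one of its dual, to be nonclosed for the same $A$. As Theorem 2(d) shows, nonpolyhedrality does not ensure this.

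### Notations and Definitions

All cones are convex and contain $0$. A cone is *proper* if it is closed, contains no line and has interior points. A *facet* of a proper cone in $\mathbb R^n$ is a face of dimension $n-1$. "Countable" includes finite. We write

* $S^*=\{s:(s,x)\ge0\text{ for all }x\in S\}$;
* $r(K)$ for the recession cone of $K$;
* $\sigma(c)=\sup\{(c,x):x\in K\}$, and $B=B(K)=\{c:\sigma(c)<\infty\}$ for the barrier cone;
* $\nu(K)=\dim K-\dim(K\cap-K)$, when $K$ is a cone.

Let $p$ and $d$ be the values of (I) and (II). For $\eta>0$ the constraint of (II) reads $\sigma(c-A^Ty)\le\eta$, and for $\eta=0$ it reads $A^Ty=c$. Since $\sigma\ge0$,

$$d=\inf_y\{(b,y)+\sigma(c-A^Ty)\}\ge p. \tag{1}$$

Put

$$X=AK,\qquad Y=B+A^T\mathbb R^m. \tag{2}$$

In the terminology of [2], (I) is CONS (consistent) iff $b\in X$, and SINC (strongly inconsistent) iff $b\notin\operatorname{cl}X$. In the remaining case we call it WINC (weakly inconsistent). The same holds for (II), with $c$ and $Y$. The eleven states, numbered as in [2, Table A], are identified as follows.

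| | (I) CONS | (I) WINC | (I) SINC |
|---|---|---|---|
| **(II) CONS** | 1 | 2 if $d>-\infty$; 3 if $d=-\infty$ | 4 |
| **(II) WINC** | 5 if $p<\infty$; 7 if $p=\infty$ | 11 | 6 |
| **(II) SINC** | 8 | 9 | 10 |

We divide state 1 into **1a**, where $p=d$, and **1b**, where $p<d$. A state *occurs for* $K$ if some $m,A,b,c$ produce it; the rank of $A$ is unrestricted. Let $S(K)$ be the set of states that occur for $K$. Formulas (1), (2) and the table make sense without the assumption $0\in K$, and translating $K$ does not change $S(K)$.

Three known facts will be used.

**(F1)** [14, Sections 9, 14, 16]. If $r(K)\cap\ker A=\{0\}$, then $AK$ is closed. In particular, $T+\mathbb Ru$ is closed if $T$ is a closed cone containing neither $u$ nor $-u$. Also $\operatorname{cl}B=-r(K)^*$ and $\operatorname{cl}Y=-(r(K)\cap\ker A)^*$.

**(F2)** [14, Sections 12, 23, 30]. Let $v(u)=\sup\{(c,x):Ax=u,\ x\in K\}$. If (II) is CONS, then $d=\limsup_{u\to b}v(u)$, with $u=b$ allowed. If $b\in\operatorname{ri}X$, then $p=d$.

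**(F3)** [12; 4]. A closed cone $T$ is polyhedral iff $T+N$ is closed for every subspace $N$.

## 1. Almost Closed Cones

The first lemma is a form of the classical criterion for extending a positive functional from a subspace (compare [12, 8]).

**Lemma 1.** *Let $K$ be a closed cone and $L$ a subspace. Then $K^*+L^\perp$ is not closed iff there are a subspace $N$ and a vector $w$ with*

$$L=N+\mathbb Rw,\qquad w\in\operatorname{cl}(K+N)\setminus(K+N). \tag{3}$$

*In that case every $s\in N^\perp$ with $(s,w)=-1$ lies in the closure of $K^*+L^\perp$ but not in $K^*+L^\perp$.*

*Proof.* The closure in question is $(K\cap L)^*$.

*If:* A point $l+\lambda w$ of $K$, with $l\in N$, has $\lambda\le0$, because $w\notin K+N$. Hence $s\in(K\cap L)^*$. Any $s'\in K^*$ agreeing with $s$ on $L$ would be nonnegative on $\operatorname{cl}(K+N)$ and negative at $w$. So there is no such $s'$.

*Only if:* Let $s\in(K\cap L)^*\setminus(K^*+L^\perp)$. Put $N=L\cap s^\perp$ and choose $w\in L$ with $(s,w)=-1$. Then $w\notin K+N$. If $w\notin\operatorname{cl}(K+N)$, separation gives $s'\in K^*\cap N^\perp$ with $(s',w)=-1$. Then $s-s'\in L^\perp$, a contradiction. Q.E.D.

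Call a cone $M$ *almost closed* if $M+\mathbb Rw$ is closed for every $w\in\operatorname{cl}M\setminus M$. Consider the property

$$\text{(E)}\qquad M+\mathbb Rx\ \text{ is almost closed for every }x\in M .$$

Here $M+\mathbb Rx$ is the cone of feasible directions of $M$ at $x$. Taking $x=0$ shows that a cone with (E) is almost closed.

**Lemma 2.** *If a cone $M$ has property* (E)*, so do $M\cap V$ and $M+N$ for all subspaces $V$ and $N$.*

*Proof.* For every subspace $U\subset V$,

$$(M+U)\cap V=(M\cap V)+U. \tag{4}$$

Let $x\in M\cap V$, and let $w$ lie in the closure of $(M\cap V)+\mathbb Rx$ but not in that cone. Then $w\in V$, and $w\notin M+\mathbb Rx$ by (4). So $M+\mathbb Rx+\mathbb Rw$ is closed, and by (4) so is $(M\cap V)+\mathbb Rx+\mathbb Rw$.

For $M+N$ we take three steps.

(i) *If $x\in M$, then $M+\mathbb Rx$ has* (E). Indeed, for $x'\in M$ and real $\lambda$,

$$M+\mathbb Rx+\mathbb R(x'+\lambda x)=M+\mathbb R(x+x').$$

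(ii) *$M+\mathbb Ru$ is almost closed for every $u$.* Let $T=\operatorname{cl}M$. If $u$ or $-u$ is in $M$, the claim is part of (E). If $u$ or $-u$ is in $T\setminus M$, then $M+\mathbb Ru$ is closed. So suppose that neither is in $T$. By (F1), $\operatorname{cl}(M+\mathbb Ru)=T+\mathbb Ru$.

Let $w\in(T+\mathbb Ru)\setminus(M+\mathbb Ru)$. Subtracting a multiple of $u$, we may assume $w\in T\setminus M$. Then $T'=M+\mathbb Rw$ is closed. Suppose $\varepsilon u=x+\lambda w$, with $\varepsilon=\pm1$ and $x\in M$. Since $\varepsilon u\notin T$, we have $\lambda<0$, and so

$$w=(x-\varepsilon u)/|\lambda|\in M+\mathbb Ru,$$

which is false. Thus neither $u$ nor $-u$ is in $T'$, and $T'+\mathbb Ru=M+\mathbb Ru+\mathbb Rw$ is closed by (F1).

(iii) *$M+\mathbb Ru$ has* (E). For $x\in M$, the cone $M+\mathbb Ru+\mathbb R(x+\lambda u)=(M+\mathbb Rx)+\mathbb Ru$ is almost closed by (i) and (ii).

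Induction on $\dim N$ completes the proof. Q.E.D.

An almost closed cone omits very little of its closure.

**Lemma 3.** *Let $M$ be almost closed, $T=\operatorname{cl}M$, $N=M\cap-M$ and $\Lambda=T\cap-T$.*

(a) *If $t_1,t_2\in T$ and $w=t_1+t_2\notin M$, then $t_1,t_2\in N+\mathbb Rw$.*

(b) *If $\Lambda\ne N$, then $\dim\Lambda=\dim N+1$ and $T\setminus\Lambda\subset M$.*

*Proof.* (a) Passing to the quotient by $N$, assume that $M$ contains no line. Since $w\ne0$, it suffices to show that $t_1,t_2$ are linearly dependent. Suppose they span a plane $\Pi$, and put $Q=M\cap\Pi$. For $z\in\Pi\cap(T\setminus M)$, the closed cone $M+\mathbb Rz$ contains $T$. Hence

$$T\cap\Pi\subset Q+\mathbb Rz. \tag{5}$$

The open sector between $t_1$ and $w$, and that between $w$ and $t_2$, cannot both meet $M$. So one of them, say $O$, lies in $T\setminus M$.

Let $z\in O$. By (5), $Q$ has points strictly on each side of $\mathbb Rz$. A segment joining two such points contains a point $\lambda z\in Q$. Here $\lambda\ne0$ because $Q$ contains no line, and then $\lambda<0$ because $z\notin Q$. Therefore $-O\subset M$, and $\Pi=O-O\subset T$.

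Now $Q$ lies in a closed half-plane of $\Pi$ bounded by a line through $0$. That line contains a point $z\notin Q$. For this $z$, (5) puts all of $\Pi$ in the half-plane, which is absurd.

(b) Since $\Lambda\neq N$, the set $T\setminus M$ is nonempty. Let $w$ be any point of it. Applying (a) to $w=(w+l)+(-l)$, for $l\in\Lambda$, gives $N\subsetneq\Lambda\subset N+\mathbb Rw$. Thus $\Lambda=N+\mathbb Rw$, and in particular $w\in\Lambda$. Q.E.D.

## 2. State 11 over Closed Convex Cones

In this section $K$ is a closed cone, so $B=-K^*$. Call a subspace $L$ *singular* for $K$ if neither $K+L$ nor $K^*+L^\perp$ is closed. By (2), state 11 occurs with a given $A$ iff $\ker A$ is singular. Clearly

$$L\text{ is singular for }K\iff L^\perp\text{ is singular for }K^*. \tag{6}$$

Cones of dimension at most one are closed. Hence a singular subspace has dimension and codimension at least two.

**Theorem 1.** *For a closed convex cone $K\subset\mathbb R^n$ the following are equivalent.*

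(a) *State 11 occurs for $K$.*

(b) *$K$ fails* (E)*. That is, there are $x\in K$ and $w\in\operatorname{cl}(K+\mathbb Rx)\setminus(K+\mathbb Rx)$ for which $K+\mathbb Rx+\mathbb Rw$ is not closed.*

*If $K$ is proper, they are also equivalent to*

(c) *$n\ge4$, and for every $m$ with $2\le m\le n-2$, state 11 occurs with an $m\times n$ matrix of rank $m$.*

*Proof.* (b) ⇒ (a). By Lemma 1, $\mathbb Rx+\mathbb Rw$ is singular. Its dimension is two.

(a) ⇒ (b). Write a singular subspace in the form (3). Then $K+N$ is not almost closed, so $K$ fails (E) by Lemma 2.

(c) ⇒ (a) is trivial.

(b) ⇒ (c). A singular subspace exists, so $n\ge4$. Put $L=\mathbb Rx+\mathbb Rw$, and choose $z\in\operatorname{cl}(K+L)\setminus(K+L)$ and $e\in\operatorname{int}K$. Let $V$ be a subspace of dimension $n-m+2\ge4$ containing $x,w,z,e$, and let $K_V=K\cap V$. Since $V$ meets $\operatorname{int}K$, (4) and [14, Theorem 6.5] give

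$$\operatorname{cl}(K_V+U)=\operatorname{cl}(K+U)\cap V$$

for every subspace $U\subset V$. Thus $K_V$ satisfies (b), with the same $x$ and $w$.

Take duals and orthogonal complements within $V$. By (6), the dual of $K_V$ has a singular subspace. By the implications already proved, it has one of dimension two. By (6) again, $K_V$ has a singular subspace $L'$ of dimension $n-m$.

Lemma 1 gives $L'=N+\mathbb Rw'$ with $w'\in\operatorname{cl}(K_V+N)\setminus(K_V+N)$. By (4), $w'\notin K+N$, and $K+L'$ is not closed. So Lemma 1 shows that $L'$ is singular for $K$ in $\mathbb R^n$. Choose $A$ with kernel $L'$. Q.E.D.

**Theorem 2.** *Let $K$ be a closed convex cone.*

(a) *If $\nu(K)\le3$, state 11 does not occur for $K$.*

(b) *If $\nu(K)\ge4$ and $K$ has uncountably many faces, state 11 occurs for $K$.*

(c) *If state 1b occurs for $K$, so does state 11.*

(d) *For every $n\ge4$ there is a nonpolyhedral proper cone in $\mathbb R^n$ for which state 11 does not occur.*

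*Proof.* Let $K_0=K\cap(K\cap-K)^\perp$, so that $K=K_0+(K\cap-K)$. The faces of $K$ and $K_0$ correspond, and by Lemma 2 either both cones have (E) or neither has. Property (E) does not depend on the ambient space. In (a) and (b) we may therefore assume that $K$ is proper and $\nu(K)=n$.

(a) There is no singular subspace when $n\le3$.

(b) Every face is the smallest face containing some finite set of extreme rays. So it suffices to prove the following, by induction on $n\ge4$:

*A proper cone $K\subset\mathbb R^n$ with property* (E) *has countably many extreme rays.*

By (6) and Theorem 1, $K^*$ also has (E). Any proper cone has countably many facets, since their relative interiors are disjoint nonempty open subsets of its boundary.

Let $x$ generate an extreme ray of $K$, and put

$$M=K+\mathbb Rx,\qquad T=\operatorname{cl}M,\qquad G=T^*=K^*\cap x^\perp,\qquad \Lambda=T\cap-T=G^\perp .$$

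If $\pm u\in M$, then $\lambda x\pm u\in K$ for large $\lambda$, whence $u\in\mathbb Rx$. So $M\cap-M=\mathbb Rx$.

If $\Lambda=\mathbb Rx$, then $G$ is a facet of $K^*$, and it determines the ray. There are countably many rays of this kind.

Otherwise Lemma 3(b) gives

$$\dim\Lambda=2,\qquad\dim G=n-2,\qquad T\setminus\Lambda\subset M. \tag{7}$$

We show in three steps that $K\cap\Lambda$ is then an intersection of finitely many facets of $K$.

(i) *$G$ has countably many extreme rays.* For $n=4$ this holds because $\dim G=2$. For $n\ge5$, take $e\in\operatorname{int}K^*$ and $V=\operatorname{span}G+\mathbb Re$. The cone $K^*\cap V$ is proper in the $(n-1)$-dimensional space $V$, has (E) by Lemma 2, and has $G$ as a face. The induction hypothesis applies to it.

(ii) Let $s_1,s_2,\dots$ generate the extreme rays of $G$, and let $J$ be the set of $j$ with $\dim(T\cap s_j^\perp)=n-1$. *Then $T$ equals*

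$$T'=\{t:(s_j,t)\ge0\text{ for all }j\in J\}.$$

Clearly $T\subset T'$. Fix $t_0\in\operatorname{int}T$, and let $t\in T'\setminus T$. The open segment from $t_0$ to $t$ contains a boundary point of $T$. This point is orthogonal to a nonzero element of $G$, and hence to some $s_j$. Since $(s_j,t_0)>0$, we get $(s_j,t)<0$, so $j\notin J$. Thus $t$ lies in the span of $t_0$ and $T\cap s_j^\perp$, which is a proper subspace.

It follows that $T'\setminus T$ is covered by countably many proper subspaces. If it were nonempty it would have interior points, because $T$ is closed and $T'=\operatorname{cl}\operatorname{int}T'$. Hence $T'=T$.

(iii) For $j\in J$, (7) gives

$$(T\cap s_j^\perp)\setminus\Lambda\ \subset\ M\cap s_j^\perp=(K\cap s_j^\perp)+\mathbb Rx .$$

The left side spans $s_j^\perp$, since $n-1>\dim\Lambda$. As $x\in K\cap s_j^\perp$, the face $K\cap s_j^\perp$ is a facet of $K$. By (ii), $\Lambda=\bigcap_{j\in J}s_j^\perp$, and finitely many indices suffice for this intersection.

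So there are only countably many possibilities for the face $K\cap\Lambda$. This face contains $x$ and has dimension at most two, so it has at most two extreme rays. The induction is complete.

(c) Suppose that $K$ has (E) and that $(A,b,c)$ is in state 1b. The cone

$$M=\{(Ax,(c,x)):x\in K\}$$

is linearly isomorphic to $(K+N)/N$, where $N=\ker A\cap c^\perp$. It is therefore almost closed, by Lemma 2. It contains a point $z=(b,t_0)$ with $t_0\le p$, and by (F2) its closure contains the point $(b,d)$.

Choose $t$ with $p<t<d$. The point $w=(b,t)$ lies strictly between these two points, and $w\notin M$. By Lemma 3(a),

$$z=l+\alpha w,\qquad l\in M\cap-M,\quad\alpha\in\mathbb R .$$

Since (II) is CONS, there is $y$ with $A^Ty-c\in K^*$. The linear function $\psi(u,\tau)=y^Tu-\tau$ is nonnegative on $M$, so $\psi(l)=0$. Also $y^Tb\ge d$, so $\psi(z)>0$ and $\psi(w)>0$. Hence $\alpha>0$ and $w=(z-l)/\alpha\in M$, a contradiction. Now apply Theorem 1.

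(d) Let $\varphi$ be the convex function on $[0,1]$ with $\varphi(0)=0$ and $\varphi(1/j)=1/j^2$ for $j=1,2,\dots$, which is affine between consecutive points $1/j$. Put

$$C=\Big\{(u,\zeta)\in\mathbb R_+^{n-2}\times[0,1]:\ \varphi(\zeta)\le\sum_i u_i\le2\Big\},\qquad K_n=\mathbb R_+(C\times\{1\}).$$

The cone $K_n$ is proper. For $x=(q,1)$ with $q\in C$, the cone $K_n+\mathbb Rx$ is linearly isomorphic to $D_q\times\mathbb R$, where $D_q=\mathbb R_+(C-q)$.

Near any $q=(u,\zeta)\ne0$ the set $C$ agrees with a polyhedron. Indeed, either $\zeta>0$, or the constraint involving $\varphi$ is inactive at $q$. So $D_q$ is closed.

Since $0<\varphi(\zeta)=o(\zeta)$ as $\zeta\downarrow0$,

$$D_0=\mathbb R_+^{n-1}\setminus\{(0,\zeta):\zeta>0\}.$$

Adding the line through the missing ray gives the closed cone $\mathbb R_+^{n-2}\times\mathbb R$. Thus $K_n$ has (E). It is not polyhedral, because $D_0$ is not closed. Q.E.D.

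## 3. The Sets of Duality States

We return to a general closed convex set $K$, and name two properties.

**(P)** Some linear image of $K$ is not closed. Equivalently [5], $K$ has an *asymptote*, that is, a flat disjoint from $K$ and at distance zero from it.

**(D)** The barrier cone $B(K)$ is not polyhedral. This includes the case in which it is not closed.

Either property implies that $K$ is unbounded. We first keep $A$ fixed as well as $K$.

**Lemma 4.** *Let $K$ and $A$ be given, and let $b$ and $c$ vary.*

(a) *State 1a occurs. State 4 occurs iff $X\ne\mathbb R^m$, state 8 iff $Y\ne\mathbb R^n$, and state 10 iff both conditions hold.*

(b) *Each of the states 2, 3, 9 occurs iff $X$ is not closed.*

(c) *State 7 occurs iff $Y$ is not closed, and state 6 iff in addition $X\ne\mathbb R^m$. State 11 occurs iff neither $X$ nor $Y$ is closed.*

(d) *If $p$ is finite and $M=\{(Ax,(c,x)):x\in K\}$ is closed, the state is 1a.*

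*Proof.* (a) A dense convex subset of a Euclidean space is the whole space. Also $0\in X$ and $0\in Y$, and $b=0$, $c=0$ give $p=d=0$.

(b) Necessity is clear. Let $b\in\operatorname{cl}X\setminus X$. For $c=0$, (F2) gives $d=0$, which is state 2. By (F1), $r(K)\cap\ker A\neq\{0\}$, so there is $c\notin\operatorname{cl}Y$. This gives state 9.

For state 3 take $c\in\operatorname{ri}B$. Let $\Lambda=r(K)\cap-r(K)$ and $K_0=K\cap\Lambda^\perp$, so that $K=K_0+\Lambda$. By (F1), $B$ spans $\Lambda^\perp$. If $0\ne h\in r(K_0)$, then $c+\varepsilon h\in B$ for small $\varepsilon>0$, whence $(c,h)<0$. So the sets $\{u\in K_0:(c,u)\ge t\}$ are compact.

If $d>-\infty$, (F2) gives $u_k\in K_0$ and $l_k\in\Lambda$ with $A(u_k+l_k)\to b$ and $(c,u_k)$ bounded below. A subsequence of $u_k$ converges to some $u\in K_0$, and then $b-Au\in A\Lambda$. This contradicts $b\notin X$. Hence $d=-\infty$.

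(c) For $c\in\operatorname{cl}Y\setminus Y$ and $b\in\operatorname{ri}X$, (F2) gives $p=d=\infty$, which is state 7. The rest follows from the definitions.

(d) Since $p$ is finite, $e=(0,1)$ is not a recession direction of $M$. So $v$ never takes the value $+\infty$, and its hypograph $M-\mathbb R_+e$ is closed [14, Corollary 9.1.2]. Thus $v$ is a closed proper concave function. It has an affine majorant, so (II) is CONS, and (F2) gives $d=p$. Q.E.D.

**Theorem 3.** *Let $K\subset\mathbb R^n$ be closed and convex, $0\in K$. Then $S(K)$ consists of the compulsory states in the appropriate row of Table A, together with a subset of the optional states in that row. Conversely, each of the thirteen sets so described equals $S(K)$ for some closed convex semialgebraic set $K\subset\mathbb R^3$ containing $0$.*

**TABLE A**

| $K$ | Compulsory states | Optional states | Number of sets |
|---|---|---|---|
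| bounded | 1a, 4 | none | 1 |
| unbounded, neither (P) nor (D) | 1a, 4, 8, 10 | none | 1 |
| (D) but not (P) | 1a, 4, 6, 7, 8, 10 | none | 1 |
| (P) but not (D) | 1a, 2, 3, 4, 8, 9, 10 | 1b | 2 |
| (P) and (D) | 1a, 2, 3, 4, 6, 7, 8, 9, 10 | 1b, 5, 11 | 8 |

*Proof.* We first verify the table and then construct the examples.

(i) *The table.* For $A=0$ we have $X=\{0\}$ and $Y=B$, and $B=\mathbb R^n$ iff $K$ is bounded. By Lemma 4(a), states 1a and 4 always occur, while each of 8 and 10 occurs iff $K$ is unbounded. By Lemma 4(b), each of 2, 3, 9 occurs iff (P) holds.

The range of $A^T$ can be any subspace. So by (F3), some $Y$ is nonclosed iff (D) holds. Appending a zero row to $A$ leaves $Y$ unchanged and ensures that $X$ is not the whole space. Hence each of 6 and 7 occurs iff (D) holds.

Finally, states 5 and 11 require (D), and by Lemma 4(c), (d), states 1b, 5 and 11 require (P).

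(ii) *The examples.* For the first row take $K=\{0\}$. For the others, let $Q$ be the square $[0,1]^2$ or the half-strip $[0,1]\times[0,\infty)$ in the $(\alpha,\beta)$-plane. On $Q$ define the closed convex functions

$$g_0=\frac1{1-\alpha+\beta},\qquad g_1=\frac{\max(\alpha-\frac12,0)^2}{\beta},\qquad g_5=\frac{\beta^2}{\alpha},\qquad g_{11}=\frac1{1-\alpha},$$

where $0/0=0$ and $t/0=+\infty$ for $t>0$. They are infinite on the following parts of $Q$, respectively:

$$\{(1,0)\},\qquad\{\alpha>\tfrac12,\ \beta=0\},\qquad\{\alpha=0,\ \beta>0\},\qquad\{\alpha=1\}.$$

Let $f$ be $+\infty$ outside $Q$, and on $Q$ let $f$ be $\beta^2$ plus a selection of these functions. We allow $g_5$ and $g_{11}$ only for the half-strip. Let $K\subset\mathbb R^3$ be the epigraph of $f$, and $\Omega=\{f<\infty\}$. Then

$$\operatorname{int}Q\cup\{(0,0)\}\subset\Omega\subset Q .$$

Since $f\ge\beta^2$ and $\alpha$ is bounded on $Q$,

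$$r(K)=\mathbb R_+e_3,\qquad B(K)=\{c:c_3<0\}\cup\big(B(Q)\times\{0\}\big). \tag{8}$$

Hence (D) holds iff $Q$ is the half-strip.

If $Ae_3\ne0$, then $X$ and the set $M$ of Lemma 4(d) are closed by (F1), so none of the states 1b, 5, 11 arises. Assume from now on that $A=(A_0\ \ 0)$, so that $X=A_0\Omega$. As $Q$ is polyhedral, (P) holds iff $\Omega\ne Q$.

By (8), $Y$ is nonclosed iff $Q$ is the half-strip and $A_0e_2=0$. In that case

$$\operatorname{cl}Y\setminus Y=\{c:c_2>0,\ c_3=0\}. \tag{9}$$

*State 11.* If $A_0e_2=0$, then $X$ is a linear image of the projection of $\Omega$ on the $\alpha$-axis, and for a suitable $A_0$ it equals that projection. The projection is $[0,1)$ if $g_{11}$ is selected, and $[0,1]$ otherwise. So state 11 occurs iff $g_{11}$ is selected.

*State 5.* Here $Q$ is the half-strip, $A_0e_2=0$, and $c$ is as in (9). The feasible pairs $(\alpha,\beta)$ form either all of $\Omega$ or a vertical section of $\Omega$. The value $p$ is finite iff this set is nonempty and bounded. Such a section exists iff $g_5$ is selected, and it is the section $\alpha=0$.

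*State 1b.* Here $c_3\le0$. If $c_3<0$, the sets $\{x\in K:(c,x)\ge t\}$ are compact. Then $M$ is closed, and Lemma 4(d) excludes a gap.

Let $c=(c_0,0)$ and $V=\{u:A_0u=b\}$, and suppose both problems are CONS. The sets $\Omega$ and $Q$ have the same support function. So (1) and linear programming duality give

$$p=\sup_{u\in\Omega\cap V}(c_0,u),\qquad d=\sup_{u\in Q\cap V}(c_0,u).$$

A gap requires $\Omega\cap V$ to be nonempty and not dense in $Q\cap V$. Then $V$ is a line carrying an edge of $Q$. This must be the left edge, with $g_5$ selected, or the bottom edge, with $g_1$ selected. In the first case $\Omega\cap V$ is the origin and $Q\cap V$ is a ray from it, so a finite $d$ equals $0=p$. In the second case $c_0=(1,0)$ gives $p=\frac12$ and $d=1$. So state 1b occurs iff $g_1$ is selected.

With no function selected, the square and the half-strip give the second and third rows. The square with $g_0$, with or without $g_1$, gives the fourth row. The half-strip with $g_0$ and any subset of $\{g_1,g_5,g_{11}\}$ gives the eight sets of the last row. A translation puts $0$ in $K$. Q.E.D.

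For cones the optional states are no longer independent.

**Theorem 4.** *Let $K$ be a closed convex cone. If $K=\{0\}$, then $S(K)=\{1a,4\}$. If $K\ne\{0\}$ is polyhedral, then $S(K)=\{1a,4,8,10\}$. If $K$ is not polyhedral, then $S(K)$ is one of*

$$\{1a,2,\dots,10\},\qquad\{1a,2,\dots,11\},\qquad\{1a,1b,2,\dots,11\}, \tag{10}$$

*and it is the first of these iff $K$ has property* (E)*. All five sets occur.*

*Proof.* Since $B=-K^*$, (F3) shows that each of (P) and (D) is equivalent to nonpolyhedrality. If $K$ is not polyhedral, take $A$ with $Y$ nonclosed, $c\in\operatorname{cl}Y\setminus Y$, and $b=0$. By (F1), $p=0$, so state 5 occurs. The list now follows from Theorems 1, 2(c) and 3.

The circular cone in $\mathbb R^3$ has the first set in (10), by Theorem 2(a).

The circular cone in $\mathbb R^4$ has state 11, by Theorem 2(b). It lacks state 1b, since there is no finite gap when all nontrivial faces of $K$ and $K^*$ are polyhedral ([9, Theorem 5]; see also [15]). So it has the second set.

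For the third we use a standard example. Maximize $x_3$ subject to $x_1=0$ and $x_3+x_4=1$, over

$$K=\{x\in\mathbb R^4:x_1x_2\ge x_3^2,\ \ x_1,x_2,x_4\ge0\}.$$

Then $p=0$. The choice $y=(0,1)$ gives $d\le1$, and the points $(1/k,k,1,0)$ give $d\ge1$ by (F2). Q.E.D.

*Remark 1.* Theorem 3 turns the sufficient conditions of [2, Remarks 1 and 3] into exact ones. Only states 1 and 4 occur iff $K$ is bounded. Only states among 1, 4, 8, 10 occur iff $K$ has no asymptote and $B(K)$ is polyhedral. The epigraph of $\beta^2$ over the square is a nonpolyhedral set of this kind.

*Remark 2.* If state 1 is left undivided, as in [2], the thirteen sets reduce to eight, and the five sets for cones reduce to four.

*Remark 3.* The dimension three in Theorem 3 cannot be lowered. If $n=2$ and $X$ is not closed, then $A$ has rank one. So $Y$ is a planar cone invariant under a line, and is closed. Thus state 11 does not occur in the plane.

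*Remark 4.* For general $K$, Theorem 3 lists the possible sets $S(K)$, but it gives no intrinsic test for the optional states. For cones, the only state left without such a test here is 1b.

## 4. Applications

In this section state 1 is left undivided. We determine the states for two classes of sets.

### Semialgebraic cones

**Corollary 1.** *Let $K\ne\{0\}$ be a closed convex semialgebraic cone. The states that occur for $K$ are*

* *1, 4, 8, 10, if $K$ is polyhedral;*
* *1 through 10, if $K$ is not polyhedral and $\nu(K)=3$;*
* *all eleven, in every other case.*

*Proof.* A closed cone with $\nu(K)\le2$ is polyhedral. The unit generators of the extreme rays of $K\cap(K\cap-K)^\perp$ form a semialgebraic set, by the Tarski–Seidenberg theorem. A countable semialgebraic set is finite [3, Chapter 2]. So a nonpolyhedral $K$ has uncountably many faces, and Theorems 2 and 4 apply. Q.E.D.

In particular, all eleven states occur for each cone of positive semidefinite, copositive or completely positive matrices of order at least three. By Theorem 1, state 11 occurs for these cones with every rank from $2$ to $\dim K-2$.

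### Motzkin decomposable sets

Let $K=C+H$, where $C$ is a compact convex set containing $0$ and $H$ is a closed cone. Martínez-Legaz, Noll and Sosa [11] showed, using a cancellation argument, that $K$ has no asymptote iff $H$ is polyhedral. An argument of the same kind carries our results on cones over to $K$.

**Corollary 2.** *Each of the eleven states occurs for $C+H$ iff it occurs for $H$. In particular, all eleven occur for $C+H$ iff $H$ fails* (E).

*Proof.* We first show that, for a nonempty compact convex set $C$ and any cone $M$,

$$C+M+\mathbb R_+w\subset C+M\quad\Longrightarrow\quad w\in M. \tag{11}$$

We use induction on $\dim M$. Since $C$ is bounded, $w\in\operatorname{cl}M$. If $w\notin M$, then $w$ is a relative boundary point of $M$. So some $s\in M^*$, not vanishing identically on $M$, has $(s,w)=0$. Let $C'$ be the set of minimizers of $s$ on $C$, and let $M'=M\cap s^\perp$. Then $C'+M'$ is the set of minimizers of $s$ on $C+M$, so it also satisfies the hypothesis of (11). As $\dim M'<\dim M$, we get $w\in M'$, a contradiction.

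The sets $K$ and $H$ have the same barrier cone, and hence the same $Y$ for every $A$. If $AH$ is closed, so is $AK=AC+AH$. If $AK$ is closed, it equals $AC+\operatorname{cl}AH$, and (11) shows that $AH$ is closed. By Theorem 3 and Lemma 4(c), $K$ and $H$ agree on every state except possibly state 5.

If $H$ is polyhedral, neither has state 5. Otherwise $H$ has it by Theorem 4, and (F3) gives a subspace $N$ and $w\in\operatorname{cl}(H+N)\setminus(H+N)$. By (11) and convexity, there is $z\in K+N$ with $z+\lambda w\notin K+N$ for all large $\lambda$. Choose

$$\ker A=N+\mathbb Rw,\qquad b=Az,\qquad c\in N^\perp,\quad(c,w)=1 .$$

Then $p$ is finite for $K$. Lemma 1, applied to $H$ with $s=-c$, gives $c\in\operatorname{cl}Y\setminus Y$. This is state 5. Q.E.D.
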